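# Optimal memory exponents for rank statistics of streaming data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's tau and other rank statistics can be estimated to additive error $\epsilon$ from a streaming summary of the empirical copula, using about $1/\epsilon$ memory. This paper determines when that cost can be reduced, and by how much. Upper and lower bounds are proved for every fixed rank U-statistic in a fixed dimension $d\ge2$. They apply to tie-free streams of length $n$ in worst-case order, for small $\epsilon\ge(\log n)^{2d}/n$, and match up to factors polylogarithmic in $n$. On raw data, every non-constant statistic costs $\epsilon^{-1}$ in one pass and $\epsilon^{-2/3}$ in two randomised passes. On data given as ranks, the exponent depends on two integers that can be read from the kernel. In one randomised pass over bivariate ranks, Kendall's tau and Hoeffding's $D$ cost $\epsilon^{-4/5}$, while the Blum–Kiefer–Rosenblatt statistic costs $\epsilon^{-4/9}$.

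## 1. Introduction

When a stream of observations is too long to store, measures of dependence must be computed from a small summary. Gregory (2018) built a summary of the bivariate empirical copula with error $5\epsilon$ and a stated size of $O(\epsilon^{-2}\log^2(\epsilon n))$. He proposed using it to estimate rank correlations with guaranteed error. The proposal is sound, because a uniform approximation of the copula determines every rank U-statistic to the same order of accuracy. With the range counting summaries of Suri et al. (2006) or Agarwal et al. (2013), the memory falls to $1/\epsilon$ up to logarithms. This route ends there, since storing all planar range counts takes at least that many bits (Wei and Yi, 2018).

A single statistic might be cheaper than the whole copula. This paper finds the cost of every fixed rank U-statistic on tie-free streams, up to factors polylogarithmic in $n$, for small $\epsilon\ge(\log n)^{2d}/n$. In one pass over raw data, nothing can be saved for any non-constant statistic. With ranks as input, the best error of a randomised one-pass algorithm with memory $k$ is about
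$$k^{-(a+1+1/(2c))}.$$
Here $a$ is the order of the first derivative of the centred kernel that jumps, and $c$ counts the coordinates in which such a jump occurs simultaneously. Deterministic and multi-pass algorithms are classified too. For bivariate Kendall's tau, margins known to accuracy $\epsilon^{2/5}$ already give the full one-pass saving.

The closest earlier work is that of Gopalan et al. (2025), in which two players estimate $\mathbb E f(X,Y)$ from separately held distributions. They obtain interactive communication costs of about $\epsilon^{-2/3}$ for $f=1[x\ge y]$ and $\epsilon^{-2/5}$ for $f=|x-y|$. The multi-pass results below extend these exponents to streams and to all multivariate rank kernels. They share two ideas with that work: a round of debiasing, and a reduction from Gap-Hamming. The one-pass exponents with $c\ge2$, which arise from the uniform margins of a copula, have no counterpart there. Xiao (2017) estimates rank correlations from a grid of counts, without a worst-case guarantee. Ajtai et al. (2002) and Berendsohn (2025) study inversions and patterns in streams sorted by one coordinate.

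The algorithm combines known tools. Buffers are merged and halved as in Agarwal et al. (2013). The halving uses the walk of Alweiss et al. (2021), as in kernel thinning (Dwivedi and Mackey, 2024). A sparse grid (Smolyak, 1963) serves as a control variate, a device familiar from Monte Carlo complexity (Heinrich and Mathé, 1993).

Sec. 2 defines the two integers and Sec. 3 describes the summary. Sec. 4 states the main theorem and proves its upper bounds, and Sec. 5 proves its lower bounds. Sec. 6 treats examples and approximately known margins.

## 2. Rank statistics

Fix $d,r\ge2$. A tuple of points in $(0,1)^d$ has a *tie* if two of them agree in some coordinate. The tie-free tuples $(z_1,\dots,z_r)$ fall into finitely many *chambers*, according to their ordering in each coordinate. A *rank kernel* is a symmetric function $h(z_1,\dots,z_r)$ that is constant on each chamber. It is *non-constant* if two chambers carry different values. All kernels are set to zero on ties. For a tie-free stream $x^1,\dots,x^n$ and signed measures $\xi_j$, put
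$$T_n=\binom nr^{-1}\sum_{i_1<\dots<i_r}h(x^{i_1},\dots,x^{i_r}),\qquad H(\xi_1,\dots,\xi_r)=\int h\,d\xi_1\cdots d\xi_r .$$

Constants may depend on $h$ and on the number of passes, and $X\lesssim Y$ means $X\le C(\log n)^CY$. A *box* is a product of intervals, possibly degenerate. Write $\lambda$ for Lebesgue measure, $\|\xi\|$ for total variation, and $\|\xi\|_\square$ for the supremum of $|\xi(R)|$ over boxes $R$.

In each argument, $h$ is piecewise constant on $O(1)$ boxes. For probability measures this gives
$$|H(\mu,\dots,\mu)-H(\mu',\dots,\mu')|=O(\|\mu-\mu'\|_\square).\tag{1}$$
At the empirical measure, $H$ equals $T_n+O(1/n)$.

One more fact is used repeatedly. Let $g$ be a polynomial of bounded degree and bounded coefficients in the affine coordinates that map a box $R$ onto the unit cube. Since $t^e=\int_0^1 ev^{e-1}1[t>v]\,dv$ for $e\ge1$, every box $R'\subseteq R$ satisfies
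$$\Big|\int_{R'}g\,d\xi\Big|\le C\sup_{\text{boxes }R''\subseteq R}|\xi(R'')|.\tag{2}$$

### 2.1. Order and multiplicity

Uniform margins make part of a kernel irrelevant. To remove that part, let $f_s$ be the integral of $f$ over all coordinates except the $s$-th, and define
$$\Gamma f=f-\sum_{s=1}^d\Big(f_s-\int f\,d\lambda\Big).$$
The operator $\Gamma$ is self-adjoint. Acting on densities, it preserves total mass, produces uniform margins, and fixes copula densities.

The *centred kernel* $\bar h$ is obtained by applying $\Gamma$ to every argument of $h$. It is symmetric. It is polynomial on each chamber, because integrating out one scalar variable preserves that property. For measures with densities, its multilinear form satisfies
$$\bar H(\xi_1,\dots,\xi_r)=H(\Gamma\xi_1,\dots,\Gamma\xi_r).\tag{3}$$

A piecewise polynomial in one variable equals its first piece plus the Taylor expansion of the change at each knot. Applying this in each coordinate gives a unique finite expansion, valid away from ties:
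$$\bar h(x,z_2,\dots,z_r)=\sum_{\mathbf j,\mathbf p}A_{\mathbf j,\mathbf p}(z_2,\dots,z_r)\prod_{s=1}^d(x_s-z_{j_s,s})_+^{p_s}.\tag{4}$$
Here $j_s\in\{0,2,\dots,r\}$, $z_{0,s}=0$ and $t_+^0=1[t>0]$. Each coefficient is polynomial on every chamber of $(z_2,\dots,z_r)$ and is set to zero on ties. Terms whose coefficient vanishes identically are omitted.

**Definition.** The *order* $a$ is the least $p_s$ that occurs in (4) with $j_s\ne0$, and $a=\infty$ if there is none. If $a<\infty$, the *multiplicity* $c$ is the largest number of coordinates $s$, within one term, that have $j_s=2$ and $p_s=a$.

By symmetry, the index $2$ could be replaced by any of $3,\dots,r$. Thus $1\le c\le d$.

If no term has a knot $j_s\neq0$, then by symmetry adjacent chambers carry the same polynomial. The kernel is then a single polynomial. The same argument shows that the expansion of a non-constant $h$ itself has a knot, necessarily with $p_s=0$.

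## 3. Rank statistics for streaming data

A *raw stream* is a tie-free sequence whose coordinates take $O(\log n)$ bits each. The algorithms only compare these values, and the lower bounds need only a grid of $n^3$ values. In a *ranked stream*, each coordinate runs through $1/n,2/n,\dots,1$ in some order. In both models $n$ is known, and the stream is arbitrary but fixed in advance. A randomised algorithm must estimate $T_n$ to within $\epsilon$ with probability at least $2/3$.

### 3.1. The summary

Consider first a ranked stream with $a<\infty$, and let $k=2^\ell\le n$. The summary consists of $r$ independent *copies*. Copy $j$ subtracts $j/((r+1)n)$ from every coordinate of every observation, so that different copies are never tied. Let $\mu_j$ be the empirical measure of its shifted stream. Then
$$H(\mu_1,\dots,\mu_r)=T_n+O(1/n),\qquad \bar H(\mu_1,\dots,\mu_r)=T_n+O(1/n).\tag{5}$$
The first equation holds because tuples that repeat an observation have mass $O(1/n)$. For the second, spread each observation uniformly over its grid cube of side $1/n$. This gives a copula density, at which $H$ and $\bar H$ agree by (3). Moving distinct observations within their cubes preserves the chamber, so it leaves $h$ unchanged and changes $\bar h$ by $O(1/n)$.

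Each copy stores two objects.

**Moment table.** For every half-open dyadic box of volume at least $1/k$, the table holds the $\mu_j$-integrals over that box of the monomials of degree at most $a$ in each variable. It has $\lesssim k$ entries.

Let $P_i$ be the orthogonal projection onto piecewise polynomials of degree at most $a$ on the dyadic intervals of length $2^{-i}$. Let $P_{-1}=0$, and put
$$P=\sum_{i_1+\dots+i_d\le\ell}\ \bigotimes_{s=1}^d(P_{i_s}-P_{i_s-1}),\qquad i_s\ge0.$$
For a measure $\xi$, define $P\xi$ by $\int f\,dP\xi=\int Pf\,d\xi$. This measure has a density, and the table determines $P\mu_j$.

**Sample.** There are buffers $W_0,W_1,\dots$, and a point in $W_t$ has weight $2^t/n$. At the end of the stream they form a probability measure $\mu_j'$.

### 3.2. Updating the summary

**Insert.** A new point is added to the table and placed in $W_0$.

**Combine.** When $W_t$ holds $2k$ points, they are paired. One point of each pair moves to $W_{t+1}$ and the other is discarded. The choice balances a family of features, defined as follows.

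In each coordinate, build the complete binary tree on the sorted buffer. A *block* $V$ is an intersection of $d$ nodes, one from each tree. The *features* are the functions
$$x\mapsto\tilde x^{\mathbf e}\,1_{B\cap V}(x),\qquad \mathbf e\in\{0,\dots,a\}^d,$$
where $B$ is a dyadic box with all sides at least $1/k$, and $\tilde x$ denotes the affine coordinates of $x$ in $B$. Appendix A gives a randomised and a deterministic rule for balancing them.

### 3.3. Querying the summary

The one-pass estimate is
$$\hat T=\bar H(\hat\mu_1,\dots,\hat\mu_r),\qquad \hat\mu_j=\mu_j'+P(\mu_j-\mu_j').$$
For the two-pass estimate, the first pass also builds deterministic copies, with corrected measures $\check\mu_1,\dots,\check\mu_r$. Put $\check\phi_j(x)=\bar H(\delta_x,(\check\mu_i)_{i\ne j})$. The second pass accumulates the $r$ numbers $\int\check\phi_j\,d\mu_j$, and the output is
$$\hat T_2=\hat T-\sum_{j=1}^r\int\check\phi_j\,d(\hat\mu_j-\mu_j).$$

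For a raw stream, use $h$ in place of $\bar h$, set $a=0$ and $P=0$, and keep only the features $1_V$. Ties between copies of one observation are broken by the copy index. This algorithm makes only comparisons, so it can be analysed as if it were run on the shifted ranks.

## 4. Error and efficiency analysis

**Theorem 1 (Optimal memory).** *Let $h$ be a non-constant rank kernel, and fix the number of passes. There is $\epsilon_0>0$ such that, for $(\log n)^{2d}/n\le\epsilon\le\epsilon_0$, the least number $M$ of bits needed to estimate $T_n$ to within $\epsilon$ satisfies*
$$M=\Omega(\epsilon^{-1/\gamma})\quad\text{and}\quad M\lesssim\epsilon^{-1/\gamma},$$
*where $\gamma$ is given by the table.*

| Stream | Deterministic, one or more passes | Randomised, one pass | Randomised, two or more passes |
|---|---|---|---|
| Raw | $1$ | $1$ | $3/2$ |
| Ranked, $a<\infty$ | $a+1$ | $a+1+\frac1{2c}$ | $a+\frac32$ |

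*For ranked streams with $a=\infty$, one deterministic pass and $O(\log n)$ bits suffice.*

*Proof.* If $a=\infty$, then $\bar h$ is a polynomial, so by (5) it suffices to accumulate $O(1)$ moments. The other upper bounds follow from Theorem 2, storing the whole stream if the required $k$ exceeds $n$. The lower bounds are proved in Sec. 5. ∎

**Theorem 2 (Error bound).** *For a ranked stream with $a<\infty$, the summary uses $\lesssim k$ bits. Apart from an additive $O(1/n)$:*

1. *with deterministic copies, $|\hat T-T_n|\lesssim k^{-a-1}$;*
2. *with randomised copies, $|\hat T-T_n|\lesssim k^{-a-1-1/(2c)}$ with probability $1-O(1/n)$;*
3. *with randomised copies, $|\hat T_2-T_n|\lesssim k^{-a-3/2}$ with probability $1-O(1/n)$.*

*For a raw stream, the memory bound and statements 1 and 3 hold with $a=0$.*

The proof has three parts. Theorem 3 bounds the sampling error of a function in terms of its feature coefficients. Theorem 4 bounds those coefficients once the table has been subtracted. Theorem 5 describes the functions that arise from the kernel. Call a signed measure $\xi$ *regular* if every margin of $|\xi|$ gives mass $\lesssim t+1/k$ to each interval of length $t$. In particular, each $\mu_j$ is regular.

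**Theorem 3 (Sampling error).** *Suppose that on every possible full buffer, $f$ is a linear combination of features whose coefficient vector $g$ satisfies $\|g\|_1\le G_1$ and $\|g\|_2\le G_2$.*

*For a deterministic copy, $|\int f\,d(\mu_j'-\mu_j)|\lesssim G_1/k$. For a randomised copy and fixed $f$, this error is $\lesssim G_2/k$ with probability at least $1-n^{-3d}$.*

*Moreover, $\hat\mu_j$ is regular and $\|\hat\mu_j-\mu_j\|_\square\lesssim1/k$. This holds always for a deterministic copy, and with probability $1-O(1/n)$ for a randomised one.*

*Proof.* The first two claims are proved in Appendix A. On a buffer, a box is a disjoint union of $\lesssim1$ blocks. Boxes cut out $O(n^{2d})$ subsets of the stream. A union bound therefore gives $\|\xi\|_\square\lesssim1/k$ for $\xi=\mu_j-\mu_j'$, so $\mu_j'$ is regular.

The operator $P$ is a signed sum of $\lesssim1$ projections $P_{i_1}\otimes\dots\otimes P_{i_d}$, each on boxes of volume at least $1/k$. Expanding in Legendre polynomials on each box and using (2), the density of $P\xi$ is $\lesssim k\|\xi\|_\square\lesssim1$ in absolute value. Hence $\hat\mu_j$ is regular.

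For an interval $I$, the function $P_i1_I$ is the indicator of an interval plus at most two polynomial pieces with bounded rescaled coefficients. So (2) gives $|P\xi(R)|=|\int P1_R\,d\xi|\lesssim1/k$ for every box $R$. ∎

For a signed measure $\nu$ on $[-1,1]^d$, define
$$\phi_\nu(x)=\int\prod_{s=1}^d(x_s-u_s)_+^a\,d\nu(u),\qquad \theta(\nu)=\sup\{|\nu(R)|:R\text{ a box of volume}\le4^d/k\}.$$

**Theorem 4 (Residual coefficients).** *On every full buffer, $\phi_\nu-P\phi_\nu$ is a linear combination of features with*
$$\|g\|_1\lesssim k^{-a}\|\nu\|,\qquad \|g\|_2\lesssim k^{-a}\sqrt{\|\nu\|\,\theta(\nu)}.$$
*In the raw case the same holds with $\|\nu\|_\square$ in place of $\theta(\nu)$.*

*Proof.* Put $E_i=\mathrm{Id}-P_i$. In one variable,
$$\mathrm{Id}=\sum_{i=0}^{\ell}(E_{i-1}-E_i)+E_\ell.$$
Give the last summand the index $\ell+1$ and take the $d$-th tensor power. The terms with index sum at most $\ell$ add up to $P$. Expanding the others writes $\mathrm{Id}-P$ as a signed sum of $\lesssim1$ operators $\bigotimes_sE_{i_s}$, with $-1\le i_s\le\ell$ and $\sum_s i_s>\ell-d$.

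Let $x$ lie in a dyadic interval $I$ of length $2^{-i}$. The value at $x$ of $E_i(\cdot-u)_+^a$ is zero unless $u\in I$. For $u\in I$ it is
$$|I|^a\big\{(\tilde x-\tilde u)^a1[x>u]-\pi(\tilde x,\tilde u)\big\},$$
where $\pi$ is a fixed polynomial of degree at most $a$ in $\tilde x$. For $i=-1$ the same formula holds with $I=[0,1)$ and $\pi=0$, for all $u\in[-1,1]$.

Consequently $\phi_\nu-P\phi_\nu$ is a sum of $\lesssim1$ functions of the form
$$C_0\sum_B\tilde x^{\mathbf e}1_B(x)\int_{B^*}\tilde u^{\mathbf e'}\prod_{s\in S}1[x_s>u_s]\,d\nu(u).\tag{6}$$
Here $|C_0|=O(k^{-a})$, the exponents $\mathbf e'$ are bounded, $S$ is a set of coordinates, and $B$ runs through the dyadic boxes of one shape. The box $B^*$ is $B$ with the sides having $i_s=-1$ extended to $[-1,1]$. These boxes are disjoint and have volume at most $4^d/k$.

Fix a buffer. For $s\in S$, its points with $x_s>u_s$ form a disjoint union of at most $\ell+2$ maximal tree nodes. A node is used exactly when it lies wholly above $u_s$ and its parent, if any, does not. This confines $u_s$ to an interval. For $s\notin S$, use the root.

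On the buffer, the integral in (6) therefore equals
$$\sum_V1_V(x)\int_{R_V}\tilde u^{\mathbf e'}d\nu,$$
where the $R_V\subseteq B^*$ are boxes and each $u$ lies in $\lesssim1$ of them. Summing over $B$ gives the bound on $\|g\|_1$. By (2), $\|g\|_\infty\lesssim k^{-a}\theta(\nu)$. Now use $\|g\|_2^2\le\|g\|_1\|g\|_\infty$.

In the raw case, $\phi_\nu$ already has the form (6), with the single box $B^*=[-1,1]^d$. ∎

**Theorem 5 (Influence functions).** *There is a multilinear map $(\xi_2,\dots,\xi_r)\mapsto\nu$ such that $\bar H(\delta_x,\xi_2,\dots,\xi_r)=\phi_\nu(x)$ whenever no $x_s$ is an atom of the $s$-th margin of any $|\xi_j|$. For each $i$,*
$$\|\nu\|\le C\prod_j\|\xi_j\|,\qquad \|\nu\|_\square\le C\|\xi_i\|_\square\prod_{j\ne i}\|\xi_j\|.\tag{7}$$
*If all the $\xi_j$ are regular, then $\theta(\nu)\lesssim k^{-1/c}$. The representation and (7) also hold for $H$, with $a=0$.*

*Proof.* On $(0,1)$, each factor $(x_s-v)_+^p$ of (4) equals $\int(x_s-u)_+^a\,d\rho_s(u)$ for a suitable measure $\rho_s$.

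- If $p>a$, take a density proportional to $(u-v)^{p-a-1}$ on $(v,1)$.
- If $j_s=0$ and $p\le a$, take a fixed polynomial density on $[-1,0]$ with the appropriate $a+1$ moments.
- Otherwise $j_s\ne0$ and $p=a$, by the definition of $a$. Take $\rho_s=\delta_v$.

Define $\nu$ by integrating the products of these measures. For $R=\prod_sI_s$ this means
$$\nu(R)=\sum_{\mathbf j,\mathbf p}\int A_{\mathbf j,\mathbf p}\prod_s\rho_s(I_s)\,d\xi_2\cdots d\xi_r.\tag{8}$$
The representation and the first bound in (7) follow. With the other variables fixed, the integrand is a polynomial in $z_i$, of bounded degree and coefficients, on each of $O(1)$ boxes. So (2) gives the second bound.

Now let $t_s=|I_s|$ with $\prod_st_s\le4^d/k$, and consider one term of (8). Let $S_j$ be the set of coordinates in which $\rho_s$ is an atom at $z_{j,s}$. By the definition of $c$, each $S_j$ has at most $c$ elements. Regularity bounds the term, up to a factor $\lesssim1$, by
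$$\prod_{s\notin\bigcup_jS_j}t_s\ \prod_{j:\,S_j\ne\emptyset}\Big(\min_{s\in S_j}t_s+\frac1k\Big).\tag{9}$$
If some $t_s\le1/k$, this is $O(1/k)$. Otherwise the summands $1/k$ can be absorbed. Since $t_s\le2$, we have $t_s\le Ct_s^{1/c}$ and $\min_{S_j}t_s\le C\prod_{S_j}t_s^{1/c}$. So (9) is $O(k^{-1/c})$. ∎

*Proof of Theorem 2.* Let $\nu_j$ correspond, by Theorem 5, to $(\hat\mu_1,\dots,\hat\mu_{j-1},\mu_{j+1},\dots,\mu_r)$. Because of the shifts, the exceptional set in that theorem is null for $\mu_j$ and $\hat\mu_j$. Replacing one argument at a time gives
$$\hat T-\bar H(\mu_1,\dots,\mu_r)=\sum_j\int\phi_{\nu_j}\,d(\hat\mu_j-\mu_j)=\sum_j\int(\phi_{\nu_j}-P\phi_{\nu_j})\,d(\mu_j'-\mu_j).\tag{10}$$

The measure $\nu_j$ is independent of the coins of copy $j$. Condition on the earlier copies, and assume that they satisfy the last claim of Theorem 3. Then $\|\nu_j\|\lesssim1$, and in the ranked case $\theta(\nu_j)\lesssim k^{-1/c}$. By Theorems 3 and 4, the $j$-th term of (10) is $\lesssim k^{-a-1}$ for deterministic copies. For randomised copies it is $\lesssim k^{-a-1}\theta(\nu_j)^{1/2}$ with the stated probability. With (5), this proves statements 1 and 2.

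For $\hat T_2$, identity (10) holds with $\nu_j-\check\nu_j$ in place of $\nu_j$, where $\check\nu_j$ corresponds to $(\check\mu_i)_{i\ne j}$. Corresponding arguments of these two measures differ by $\lesssim1/k$ in the box norm. By (7) and multilinearity,
$$\theta(\nu_j-\check\nu_j)\le\|\nu_j-\check\nu_j\|_\square\lesssim1/k.$$
This proves statement 3.

The tables and buffers hold $\lesssim k$ numbers of $O(\log n)$ bits. Each $\hat\mu_j$ is a sum of $\lesssim k$ atoms and polynomial densities on boxes. A query is thus a sum of polynomially many integrals of piecewise polynomials. These can be evaluated one at a time to $O(\log n)$ bits. ∎

## 5. Lower bounds

This proof also has three parts. A streaming algorithm gives a two-player protocol for the multilinear form (Theorem 6). That form contains a large identity matrix (Theorem 7). Estimating partial inner products then reveals most of the first player's input (Theorem 8).

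In the ranked case, put $K=\bar H$, and call a signed measure $\xi$ with a density *admissible* if the margins of $|\xi|$ have densities at most $1$. In the raw case, put $K=H$ and $a=0$, and call $\xi$ admissible if $\|\xi\|\le1$ and its density is bounded by $n$.

**Theorem 6 (Simulation).** *Let Alice and Bob hold admissible measures $\alpha$ and $\beta$ of total mass zero, and let $\xi_3,\dots,\xi_r$ be public and admissible. For $\epsilon$ as in Theorem 1, an $M$-bit algorithm for $T_n$ yields an $O(M)$-bit protocol that estimates $K(\alpha,\beta,\xi_3,\dots,\xi_r)$ to within $O(\epsilon)$, with probability at least $1-10^{-4}$. A one-pass algorithm yields a one-way protocol, and a deterministic algorithm yields a deterministic protocol.*

*Proof.* Let $\xi$ be admissible, with positive and negative parts $\xi^\pm$ of masses $m^\pm\le1$. In the ranked case $\Gamma\xi^\pm\ge-d\lambda$, so the measures
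$$\mu^\pm=\frac{\Gamma\xi^\pm+(d+1-m^\pm)\lambda}{d+1}$$
are probability measures with uniform margins. They satisfy
$$\Gamma\xi=(d+1)(\mu^+-\mu^-)+(m^+-m^-)\lambda.$$
In the raw case, put $\mu^\pm=\xi^\pm+(1-m^\pm)\lambda$, so that $\xi=\mu^+-\mu^-+(m^+-m^-)\lambda$. In both cases the coefficients are public, because $\alpha$ and $\beta$ have mass zero.

By (3), it suffices to estimate $O(1)$ values $H(\mu_1,\dots,\mu_r)$ at such probability measures. Here Alice knows $\mu_1$ and Bob knows the rest. Let $\mu_J$ be the average of the $\mu_j$ with $j\in J$. Polarisation gives
$$H(\mu_1,\dots,\mu_r)=\frac1{r!}\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}|J|^r\,H(\mu_J,\dots,\mu_J).$$
It remains to build a stream that approximates $\mu_J$.

Aistleitner and Dick (2014) prove that every Borel probability measure on $[0,1]^d$ admits, for every $N\ge2$, a set of $N$ points with star discrepancy $O_d((\log N)^{(3d+1)/2}/N)$. The players apply this separately to each $\mu_j$, with $N=\lfloor n/|J|\rfloor$. The error in the box norm is $O(\eta)$, where $\eta=(\log n)^{(3d+1)/2}/n\le\epsilon$. Fewer than $r$ public points complete the stream. The coordinates are then adjusted, without communication.

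- In the ranked case, a coordinate of rank $i$ within the $t$-th set receives the global rank $|J|(i-1)+t$. Ties within a set are broken arbitrarily, and the public points take the remaining ranks. The margins are uniform, so each coordinate moves by $O(\eta)$.
- In the raw case, each coordinate of the $t$-th stream point moves to a nearby $i/n^3$ with $i\equiv t\pmod n$. It moves by $O(n^{-2})$, and the marginal densities are $O(n)$.

Comparing each box with a slightly smaller and a slightly larger one shows that the resulting stream is within $O(\eta)$ of $\mu_J$ in the box norm. By (1), $T_n=H(\mu_J,\dots,\mu_J)+O(\epsilon)$.

Alice's points are placed first, so $p$ passes need $2p-1$ transfers of the memory. Taking medians of $O(1)$ runs gives the stated probability. ∎

**Theorem 7 (An identity submatrix).** *Let $1\le b\le c$ in the ranked case with $a<\infty$, and let $b=1$ in the raw case. There are $\kappa>0$ and cubes $U_1,\dots,U_r$, where $U_1$ and $U_2$ have the same sides in $b$ coordinates, with the following property.*

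*For large $m$, cut these common sides into $m$ equal parts. This divides $U_1$ and $U_2$ into cells indexed by $B\in\{1,\dots,m\}^b$. There are measures $\alpha_B$ and $\beta_B$ on cell $B$ of $U_1$ and of $U_2$, with mass zero and densities bounded by $1$, such that*
$$K(\alpha_B,\beta_{B'},\lambda|_{U_3},\dots,\lambda|_{U_r})=\kappa\,m^{-(a+2)b}\,1[B=B'].$$

*Proof.* Use (4), or the expansion of $h$ in the raw case. Choose a set $S$ of $b$ coordinates that have $j_s=2$ and $p_s=a$ in some term. The terms with this property sum to
$$A^*\big((x_s)_{s\notin S},z_2,\dots,z_r\big)\prod_{s\in S}(x_s-z_{2,s})_+^a.$$
The function $A^*$ is not identically zero, because truncated powers are linearly independent. Choose a tie-free point at which $A^*\ne0$, and set $x_s=z_{2,s}$ for $s\in S$.

Take equal cubes $U_1,\dots,U_r$ centred at $x,z_2,\dots,z_r$. Make them so small that their sides in each coordinate are disjoint, apart from the $b$ common sides, and that $A^*$ is a polynomial bounded away from zero on them.

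Let $D$ be the largest exponent in the expansion. Let $\psi$ be the Legendre polynomial of degree $D+a+2$ on $[0,1]$, so that $|\psi|\le1$. Put
$$\chi(v)=\int_0^1(t-v)_+^a\psi(t)\,dt.$$
Then $|\chi|\le1$. Also $\int\chi=0$, since $\psi$ is orthogonal to $t^{a+1}$. The $(a+1)$-th derivative of $\chi$ is a non-zero multiple of $\psi$, so
$$\iint(t-v)_+^a\psi(t)\chi(v)\,dt\,dv=\int\chi^2>0.$$
Give $\alpha_B$ the density $\prod_{s\in S}\psi(\tilde x_s)$ and $\beta_B$ the density $\prod_{s\in S}\chi(\tilde z_{2,s})$, in the affine coordinates of their cells.

A term of the expansion integrates to zero if, for some $s\in S$, it is a polynomial in $x_s$ throughout the cell. This removes every term when $B\ne B'$. When $B=B'$, it leaves only the terms with $j_s=2$ for all $s\in S$, and these have $p_s\ge a$ for $s\in S$.

Let $\omega=\Theta(1/m)$ be the length of the cut sides. After rescaling, the remaining terms contribute
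$$\omega^{(a+2)b}\Big\{\Big(\int\chi^2\Big)^bA^*_B+O(\omega)\Big\}.$$
Here $A^*_B$ is the integral of $A^*$ over the other variables, with $(z_{2,s})_{s\in S}$ fixed at the centre of the cell. It is bounded away from zero uniformly in $B$ and $m$. Multiplying each $\alpha_B$ by a suitable number in $[-1,1]$ makes all diagonal values equal to $\kappa m^{-(a+2)b}$. ∎

The next argument is a reconstruction in the style of Dinur and Nissim (2003).

**Theorem 8 (Reconstruction).** *Let Alice hold $X\in\{\pm1\}^N$, whose coordinates are publicly partitioned into groups of size $q$. Let Bob hold a group $\mathcal G$ and $Y\in\{\pm1\}^{\mathcal G}$. A one-way public-coin protocol that estimates $\langle X_{\mathcal G},Y\rangle$ to within $\sqrt q/10$, with probability at least $1-10^{-4}$, sends $\Omega(N)$ bits.*

*Proof.* Take all inputs uniformly at random, and fix the coins so that the failure probability stays at most $10^{-4}$. Given the message and a group, call $X'\in\{\pm1\}^{\mathcal G}$ *consistent* if Bob's answer is within $\sqrt q/10$ of $\langle X',Y\rangle$ for at least 99% of all $Y$. By Markov's inequality, $X_{\mathcal G}$ is consistent with probability at least $0.99$.

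Let $v$ be the difference of two consistent vectors. Then $|\langle v,Y\rangle|\le\sqrt q/5$ for at least 98% of all $Y$. Since $\mathbb E\langle v,Y\rangle^4\le3\|v\|_2^4$, the Paley–Zygmund inequality gives $|\langle v,Y\rangle|\ge\|v\|_2/2$ with probability at least $3/16$. Thus $\|v\|_2\le2\sqrt q/5$, and the two vectors differ in at most $q/25$ places.

Choose a consistent vector in every group that has one. This recovers $X$ from the message with an expected error fraction of at most $0.05$. By Fano's inequality, the message has entropy $\Omega(N)$. ∎

*Proof of the lower bounds in Theorem 1.* In every case, Alice uses $\alpha=\sum_BX_B\alpha_B$ with signs $X_B$, and the public measures are $\lambda|_{U_j}$. All of these are admissible.

*One pass, ranked.* Take $b=c$. Partition the cells into the $m^{c-1}$ orbits of translation by $(1,\dots,1)$ modulo $m$. For an orbit $\mathcal G$, Bob uses
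$$\beta=m^{c-1}\sum_{B\in\mathcal G}Y_B\beta_B.$$
In each cut coordinate, the orbit visits each of the $m$ parts once. Almost every coordinate hyperplane therefore meets the support of $\beta$ in $(d-1)$-dimensional volume at most $m^{1-c}$. So $\beta$ is admissible.

The form equals $\kappa m^{-(a+1)c-1}\langle X_{\mathcal G},Y\rangle$. Theorems 6 and 8 apply with $q=m$, provided $\epsilon$ is at most a small constant times $m^{-(a+1)c-1/2}$. The largest such $m$ gives
$$M=\Omega(m^c)=\Omega\big(\epsilon^{-1/(a+1+1/(2c))}\big).$$

*One pass, raw.* Take $b=q=1$ and $\beta=mY_B\beta_B$, where $m$ is a small constant times $1/\epsilon$. This measure is admissible, and the form equals $\kappa m^{-1}X_BY_B$. Hence $M=\Omega(1/\epsilon)$.

*Several randomised passes.* In either model, take $b=1$ and $\beta=\sum_BY_B\beta_B$. The form equals $\kappa m^{-a-2}\langle X,Y\rangle$. Chakrabarti and Regev (2012) prove that distinguishing $\langle X,Y\rangle\ge2\sqrt m$ from $\langle X,Y\rangle\le-2\sqrt m$, with probability $2/3$, needs $\Omega(m)$ bits in any number of rounds. The protocol does this when $m$ is a small constant times $\epsilon^{-1/(a+3/2)}$.

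*Deterministic passes.* Use the same measures, with $m$ a small constant times $\epsilon^{-1/(a+1)}$. The protocol then distinguishes $\langle X,Y\rangle=m$ from $\langle X,Y\rangle\le m/2$. It therefore decides equality on a binary code of relative distance $1/4$ and size $2^{\Omega(m)}$. Distinct inputs $(X,X)$ from this code must have distinct transcripts, so $M=\Omega(m)$. ∎

## 6. Examples

Two observations make the order and multiplicity easy to compute. First, $\Gamma$ replaces a function of one coordinate by its mean. An argument that enters a summand of $h$ through only one coordinate is therefore integrated out. Second, centring in $z_1$ or $z_2$ subtracts only functions that involve at most one coordinate of that argument. It does not change any term of (4) that has $j_s=2$ in two or more coordinates.

### 6.1. Bivariate statistics

Theorem 1 gives the following memory for the U-statistic forms of four classical coefficients on ranked streams, up to factors polylogarithmic in $n$.

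| Statistic | $(a,c)$ | Deterministic | One randomised pass | Two randomised passes |
|---|---|---|---|---|
| Kendall's tau | $(0,2)$ | $\epsilon^{-1}$ | $\epsilon^{-4/5}$ | $\epsilon^{-2/3}$ |
| Hoeffding's $D$ | $(0,2)$ | $\epsilon^{-1}$ | $\epsilon^{-4/5}$ | $\epsilon^{-2/3}$ |
| Blum–Kiefer–Rosenblatt | $(1,2)$ | $\epsilon^{-1/2}$ | $\epsilon^{-4/9}$ | $\epsilon^{-2/5}$ |
| Spearman's rho | $a=\infty$ | $1$ | $1$ | $1$ |

Kendall's kernel is $\prod_s\operatorname{sgn}(x_s-z_{2,s})$, whose expansion contains $4\prod_s1[x_s>z_{2,s}]$. Spearman's kernel comes from $1[z_{2,1}<z_{1,1}]\,1[z_{3,2}<z_{1,2}]$, which integrates to a polynomial.

For a copula $C$, the Blum–Kiefer–Rosenblatt functional is $\int(C-uv)^2\,du\,dv$. Its kernel reduces to a polynomial plus
$$\prod_s\big(1-z_{2,s}-(x_s-z_{2,s})_+\big).$$
Centring and symmetrising preserve continuity, so $a\ge1$. The term $\prod_s(x_s-z_{2,s})_+$ survives, so $(a,c)=(1,2)$.

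Hoeffding's functional is $\int(C-uv)^2\,dC$. With coordinatewise inequalities, its kernel reduces to a polynomial plus
$$1[z_2<z_1]\,1[z_3<z_1]-2z_{1,1}z_{1,2}\,1[z_2<z_1].$$
After symmetrising and centring, the double jump at $x=z_2$ is a positive multiple of $\sum_{j\ge3}(\Gamma1[\,\cdot<z_2])(z_j)$ plus a function of $z_2$. This is not constant in $z_3$, so $(a,c)=(0,2)$.

Every pair $(a,c)$ with $a\ge0$ and $c\in\{1,2\}$ occurs for $d=2$. Consider
$$(z_{1,1}-z_{2,1})_+^a\,(z_{1,2}-z_{2,2})_+^{a'},\qquad a'\in\{a,a+2\}.$$
It arises from a rank kernel in which auxiliary arguments must lie between $z_2$ and $z_1$ in one coordinate. For $a\ge1$ it has $a-1$ continuous derivatives, and centring preserves this. Since $a+a'$ is even, its only term with two knots survives symmetrisation. So the order is $a$, and the multiplicity is $2$ for $a'=a$ and $1$ for $a'=a+2$.

### 6.2. Higher dimensions

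Up to an affine normalisation, the $d$-variate Kendall's tau has the kernel
$$\prod_sy_s+\prod_s(1-y_s),\qquad y_s=1[x_s>z_{2,s}].$$
This polynomial has degree $2\lfloor d/2\rfloor$ in the $y_s$. Hence $a=0$ and $c=2\lfloor d/2\rfloor$, and one randomised pass over ranks costs $\epsilon^{-2c/(2c+1)}$. The exponent is $4/5$ in dimensions two and three, and $8/9$ in dimensions four and five. A second pass lowers it to $2/3$ in every fixed dimension.

### 6.3. Approximately known margins

Exact ranks are often unavailable, but the data can be transformed by estimates of the marginal distribution functions. The next result interpolates between the two models.

**Theorem 9.** *Let $d=2$, let $\epsilon$ be as in Theorem 1, and let $1/n\le\delta\le1$. Consider tie-free streams in $(0,1]^2$, with coordinates of $O(\log n)$ bits, whose marginal empirical distribution functions are within $\delta$ of the uniform one. Up to factors polylogarithmic in $n$, the memory needed to estimate Kendall's tau to within $\epsilon$ in one randomised pass is*
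$$\epsilon^{-4/5}+\delta^{1/2}\epsilon^{-1}.$$

*Proof.* Run the ranked algorithm on the given values, with $a=0$ and with $h$ in place of $\bar h$. Use shifts below the resolution of the data. The proof of Theorem 2 applies once the bound $t+1/k$ in the definition of regularity is replaced by $t+1/k+\delta$. A box of area at most $16/k$ has a side of length at most $4k^{-1/2}$. The corresponding version of (9) gives $\theta(\nu_j)\lesssim k^{-1/2}+\delta$. Apart from $O(1/n)$, the error is then $\lesssim k^{-5/4}+\delta^{1/2}/k$, which proves the upper bound.

Ranked streams satisfy the assumption, so the lower bound $\Omega(\epsilon^{-4/5})$ holds. This suffices unless $\delta\ge C\epsilon^{2/5}$ for a large constant $C$. In that case put $q=\lceil2/\delta\rceil$, and let $m$ be a multiple of $q$. Apply the construction of Theorem 7 to Kendall's kernel, with $b=2$ and $U_1=U_2=(0,1)^2$. Only the term $4\prod_s1[x_s>z_{2,s}]$ contributes, so
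$$H(\alpha_B,\beta_{B'})=\kappa m^{-4}1[B=B'].$$

Group the cells into orbits of translation by $(1/q,1/q)$ modulo $1$. Let $\lambda_{\mathcal G}$ be the uniform probability measure on the cells of an orbit, and put
$$\alpha=\sum_BX_B\alpha_B,\qquad \beta=\frac{m^2}q\sum_{B\in\mathcal G}Y_B\beta_B.$$
Each of $\lambda$, $\lambda+\alpha$, $\lambda_{\mathcal G}$ and $\lambda_{\mathcal G}+\beta$ is a probability measure. Each gives mass $1/q$ to all $q$ horizontal and all $q$ vertical strips of width $1/q$. Their margins, and those of their mixtures, are thus within $\delta/2$ of uniform.

For $m\le n$, the raw discretisation in Theorem 6 adds $O(\epsilon)\le\delta/2$ to this distance. By polarisation, the algorithm therefore estimates
$$H(\alpha,\beta)=\kappa m^{-2}q^{-1}\langle X_{\mathcal G},Y\rangle$$
to within $O(\epsilon)$. Let $m$ be the largest multiple of $q$ for which $m^2$ is at most a small constant times $q^{-1/2}/\epsilon$. Such a positive multiple exists when $C$ is large, and it is at most $n$. Theorem 8 gives $M=\Omega(m^2)=\Omega(\delta^{1/2}/\epsilon)$. ∎

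## 7. Conclusion

In the range of Theorem 1, a near-optimal copula summary is also a near-optimal way to estimate any non-constant rank U-statistic in one pass over raw data. A randomised algorithm saves a power of $1/\epsilon$ once it has either the ranks or a second pass, and that power is now known for every fixed kernel. The logarithmic factors and the dependence on a growing dimension are not determined here. The lower bounds use worst-case arrival orders, so randomly ordered streams may admit smaller summaries.

## Appendix A. The combine operation

Let $\Phi(x)$ be the feature vector of a point in a full buffer. It has at most $F=((a+1)(\ell+1)(\ell+2))^d$ non-zero entries, all in $[0,1]$. For the pairs $(y_i,y_i')$, $i=1,\dots,k$, put
$$v_i=\frac{\Phi(y_i)-\Phi(y_i')}{2F},\qquad w_i=\sum_{t\le i}\sigma_tv_t,$$
so that $\|v_i\|_2\le1$. The sign $\sigma_i=1$ keeps $y_i$, and $\sigma_i=-1$ keeps $y_i'$.

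### A.1. Choosing the signs

The randomised rule is the self-balancing walk of Alweiss et al. (2021). Its analysis, in the form used by Dwivedi and Mackey (2024), is included for completeness. Let $\Lambda=\lceil C\log n\rceil$ with $C$ large. Choose $\sigma_i$ with conditional mean $-\langle w_{i-1},v_i\rangle/\Lambda$, and declare failure if that mean lies outside $[-1,1]$.

Then
$$w_i=w_{i-1}-\Lambda^{-1}\langle w_{i-1},v_i\rangle v_i+\zeta_iv_i,$$
where $\zeta_i$ has conditional mean zero and range of length at most $2$. For the analysis, continue a failed walk with $\zeta_i=0$, and omit all later combine operations. For every vector $g$,
$$\Lambda\big\|g-\Lambda^{-1}\langle g,v_i\rangle v_i\big\|_2^2+\langle g,v_i\rangle^2\le\Lambda\|g\|_2^2.$$
Hoeffding's lemma and induction on $i$ now give
$$\mathbb E\exp\langle g,w_i\rangle\le\exp(\Lambda\|g\|_2^2/2).\tag{11}$$
Each step therefore fails with probability at most $2e^{-\Lambda/2}$. A copy takes at most $n$ steps in total.

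At most $2kF$ features are non-zero on the buffer. By (11) and a union bound, some choice of signs has $\|w_k\|_\infty\le\Lambda$. The deterministic rule takes the first such choice. Exhaustive search finds it in space $\lesssim k$, and no bound on its running time is claimed.

### A.2. The first two claims of Theorem 3

Suppose that $f=\langle g,\Phi\rangle$ on $W_t$. Combining this buffer changes the weighted sum of $f$ by $(2^{t+1}F/n)\langle g,w_k\rangle$. Level $t$ is combined at most $n/(2^{t+1}k)$ times, and at most $\log_2n$ levels are ever combined. The prefactors are deterministic, and they sum to at most $F\log_2n/k$.

Under the deterministic rule, $|\langle g,w_k\rangle|\le\Lambda G_1$. The total error is therefore $\lesssim G_1/k$.

Under the randomised rule, apply (11) to each combine operation, conditionally on the earlier ones. The total change is sub-Gaussian with parameter at most $\sqrt\Lambda\,G_2F\log_2n/k$. It equals $\int f\,d(\mu_j'-\mu_j)$ unless a walk fails. For large $C$, the error is thus $\lesssim G_2/k$ with probability at least $1-n^{-3d}$. ∎
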